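# On the smallest dominating sets for the ordered anti-Weber problem in normed planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ordered anti-Weber problem, an ordered sum of weighted distances to $n$ sites is maximized over a polygon with $m$ vertices. For many norms, a set of $O(mn^2+n^4)$ points is known to contain an optimal location for every non-negative criterion. We study the worst-case size of a smallest such set. For polygonal norms, and for elliptical norms with equal weights, it is $\Theta(m+n^4)$. In every other case it is $\Omega(mn^2+n^4)$, and this order is exact for semialgebraic and $\ell_p$ norms. For the weighted Euclidean problem, as $n\to\infty$, the size is asymptotic to $n^4/4$ if $m=o(n^2)$ and to $mn^2/2$ if $m/n^2\to\infty$.

*Keywords:* Location theory; Obnoxious facilities; Dominating sets; Lower bounds; Weighted bisectors

## 1. Introduction

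A planner who has to place an undesirable facility seldom knows in advance how its impact should be measured. The distance to the nearest town, the total distance and many compromises between the two are all reasonable criteria. It is therefore useful to have one list of candidate locations that contains an optimum for each criterion. Such a list is called a dominating set, and its length governs the cost of the methods that enumerate it.

Erkut and Neuman [4] survey the classical models for undesirable facilities. Rodríguez-Chía et al. [13] studied the minimization of ordered sums of distances in the plane (see also [10]). Saameño et al. [14] maximized these sums over a polygon and found a dominating set for the Euclidean norm. Guerrero García et al. [5] extended it to every norm. For many norms their set has $O(mn^2+n^4)$ points, where $m$ is the number of vertices and $n$ the number of sites.

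Lozano et al. [7] treated strictly convex norms. They noted that two bisectors may meet in infinitely many components, and gave an algorithm for the case of boundedly many intersections. Ohsawa et al. [11] used arrangements for ordered problems with squared Euclidean distances. On the side of lower bounds, Puerto and Rodríguez-Chía [12] ruled out dominating sets of polynomial size for the multifacility ordered median problem on networks. We know of no earlier lower bound for the planar problem of [5]. Counting the intersections of bisectors does not give one, since an intersection need not be optimal for any criterion.

The answer turns out to depend on the shape of the bisectors. Mann [9] proved that they are all straight lines only for elliptical norms. Jahn and Spirova [6] describe bisectors for general norms, and MacArthur and Sheffer [8] show that the straight bisectors of a non-elliptical norm have boundedly many directions. We need a statement that also covers broken lines, with no smoothness assumption, and we prove it in Theorem 5.

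In this paper we show that the term $n^4$ in the bound of [5] is needed for every norm. The term $mn^2$ can be replaced by $m$ in exactly two cases: polygonal norms, and elliptical norms with equal weights. For the weighted Euclidean problem we also find the leading constants when one of the two terms dominates. The lower bounds are unconditional and apply to all dominating sets, however they are constructed.

## 2. The problem statement and preliminary properties

Fix a norm $\|\cdot\|$ in $\mathbb R^2$ and write $\mathcal I_n=\{1,\dots,n\}$. An *instance* consists of a closed simple polygon $S$ with nonempty interior, distinct sites $P_1,\dots,P_n$ and positive weights $w_1,\dots,w_n$. Put $D_i(x)=w_i\|x-P_i\|$. A *criterion* is a vector $k\ge 0$ in $\mathbb R^n$. The ordered anti-Weber problem is to maximize over $S$ the function
$$f_k(x)=\sum_{i=1}^n k_iD_{\sigma(i)}(x),$$
where $\sigma$ sorts the values $D_i(x)$ in non-decreasing order. A subset of $S$ is *dominating* if it contains a maximizer of $f_k$ for every criterion $k$.

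The *bisector* of $P_i$ and $P_j$ is the set $\{x\mid D_i(x)=D_j(x)\}$. The candidate set of [5] is $C=V\cup W\cup I$, where:

- $V$ is the set of vertices of $S$;
- $W$ is the set of boundary points of $S$ that lie on a bisector;
- $I$ is the set of interior points of $S$ that lie on the bisectors of two different pairs of sites.

We include a short proof of the main result of that paper.

**Proposition 1** ([5]). *The set $C$ is dominating.*

**Proof.** Let $x_0$ be the lexicographically largest maximizer of $f_k$, and suppose that $x_0\notin C$. Choose affine functions $L_i\le D_i$ with $L_i(x_0)=D_i(x_0)$. Either $x_0$ lies inside an edge and there is no tie among these values, or $x_0$ is interior to $S$ and at most one pair $p,q$ is tied. In both cases $S$ contains a short segment, centered at $x_0$, on which one permutation sorts the $L_i$. (If there is a tie, take a direction along which $L_p-L_q$ vanishes.)

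On this segment the ordered sum of the $L_i$ is affine, is at most $f_k$, and equals $f_k$ at $x_0$. Hence it is constant, and both ends of the segment are maximizers. This contradicts the choice of $x_0$. □

Let $T(m,n)$ be the supremum of the least size of a dominating set, over all instances with at most $m$ vertices and at most $n$ sites. Let $T_=(m,n)\le T(m,n)$ be the same supremum over instances with equal weights.

A norm is *polygonal* or *elliptical* if its unit ball is a polygon or an ellipse. It is *tame* if it is definable in an o-minimal expansion of the real field [2]. All semialgebraic norms are tame, and so are all $\ell_p$ norms, by [15]. Our main results are the following.

**Theorem 1.** *Let $m\ge4$ and $n\ge6$. The constants below may depend on the norm.*

*(a) For a polygonal norm, $T$ and $T_=$ are both $\Theta(m+n^4)$.*

*(b) For an elliptical norm, $T_==\Theta(m+n^4)$ and $T=\Theta(mn^2+n^4)$.*

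*(c) For any other norm, $T$ and $T_=$ are both $\Omega(mn^2+n^4)$. If the norm is tame, both are $\Theta(mn^2+n^4)$.*

**Theorem 2.** *For an elliptical norm, as $n\to\infty$ with $m\ge3$,*
$$T(m,n)=\begin{cases}(\tfrac14+o(1))\,n^4&\text{if } m/n^2\to0,\\[2pt] (\tfrac12+o(1))\,mn^2&\text{if } m/n^2\to\infty.\end{cases}$$

Call a finite family of continuous functions on a compact set *separated* if their sets of maximizers are pairwise disjoint. If $N$ criteria give a separated family, every dominating set has at least $N$ points. We build such families with three lemmas. The first is a standard stability property.

**Lemma 1.** *Let $F$, $F_j$ and $G$ be continuous on a compact set $X$.*

*(a) If $F_j\to F$ uniformly, any neighborhood of the set of maximizers of $F$ contains all maximizers of $F_j$ for large $j$.*

*(b) Let $Z$ be the set of maximizers of $G$. Any neighborhood of the set of maximizers of $F|_Z$ contains all maximizers of $F+MG$ on $X$ for large $M$.*

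**Proof.** Consider a convergent sequence of maximizers. In (a), its limit maximizes $F$. In (b), the maximizers $x_M$ satisfy $F(x_M)+MG(x_M)\ge F(z)+M\max G$ for all $z\in Z$. Thus $G(x_M)\to\max G$ and $F(x_M)\ge F(z)$, so the limit maximizes $F|_Z$. □

In particular, a separated family remains separated under small uniform perturbations.

Let $U$ be the unit circle of the norm. A point $u\in U$ is *smooth* if the norm is differentiable at $u$, and $g_u$ then denotes the derivative. All but countably many points of $U$ are smooth. We have $g_u(u)=1$, $|g_u(x)|\le\|x\|$ and $g_{-u}=-g_u$.

Fix smooth points $u_1,u_2$ with $|g_{u_1}(u_2)|<1$. The functionals $g_{u_1}$ and $g_{u_2}$ have dual norm one and are neither equal nor opposite, so they are linearly independent.

**Lemma 2.** *Take an instance and $q\ge0$ functions $\pi_l(x)=\min\{\|x-c_l\|,R_l\}$, with $c_l\notin S$ and $R_l>0$. Suppose that there is a separated family of $N$ functions on $S$ of the form*
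$$f_k+\sum_{l=1}^q\mu_l\pi_l+\lambda,\qquad k\ge0,\quad \mu_l\ge0,\quad \lambda\text{ affine}.$$
*Then $2q+4$ sites can be added so that every dominating set has at least $N$ points. If $q=0$, the new sites can have weight one.*

**Proof.** In $\pi_l$, replace the constant $R_l$ by $R_l\|x-Q_l\|/\|Q_l\|$, where $Q_l$ is a distant point. Move the points $c_l,Q_l$ slightly, so that they differ from each other and from the sites. The family remains separated, and $\pi_l$ is now the smaller of two weighted distances, both positive on $S$.

Add $c_l$ and $Q_l$ as sites, and multiply both their weights by a factor $M_l$. If these factors increase fast enough, the $l$-th pair occupies the ranks $n+2l-1$ and $n+2l$ everywhere on $S$. The coefficients $\mu_l/M_l$ and $0$ at these ranks produce $\mu_l\pi_l$.

Finally, put $(v_1,\dots,v_4)=(u_1,-u_1,u_2,-u_2)$ and add the sites $-iMv_i$, $i\in\mathcal I_4$, with weight one. As $M\to\infty$, their distances are $iM+g_{v_i}(x)+o(1)$, uniformly on $S$, so they take the last four ranks in a fixed order. Up to a constant, each $\lambda$ is a non-negative combination of the $g_{v_i}$. Use its coefficients at these ranks and apply Lemma 1(a). □

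**Lemma 3.** *Let $\alpha\ne\beta$, and let $a_1,\dots,a_r,b_1,\dots,b_r$ be numbers whose $r^2$ differences $a_i-b_j$ are distinct. Let $\Phi_s(y)$ be the sum of the $s$ smallest of the $2r$ numbers $\alpha y+a_i$, $\beta y+b_j$. Let $y_{ij}$ solve $\alpha y+a_i=\beta y+b_j$. Then each of the $r^2$ distinct points $y_{ij}$ is the only maximizer on $\mathbb R$ of some function $\Phi_s(y)-\gamma y$. If both lists are increasing, one can take*
$$s=i+j-1,\qquad \gamma=(i-\tfrac12)\alpha+(j-\tfrac12)\beta .$$

**Proof.** We may sort both lists. The function $\Phi_s$ is a minimum of affine functions, so it is concave. At $y_{ij}$, exactly $i-1$ numbers of the first kind and $j-1$ of the second are smaller than the tied pair. Hence the left and right slopes of $\Phi_s(y)-\gamma y$ there are $|\alpha-\beta|/2$ and $-|\alpha-\beta|/2$. □

## 3. The number of candidate points for an arbitrary norm

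We begin with the interior candidates. They are needed even for criteria with coefficients $0$ and $1$, the kind tabulated in [5].

**Theorem 3.** *For every norm, every polygon $S$ and every $r\ge1$, there are $6r$ sites of weight one and $\binom{r+1}{2}^2$ criteria whose sets of optimal solutions are pairwise disjoint. Each criterion belongs to $\{0,1\}^{6r}$ and has at most two blocks of consecutive ones.*

**Proof.** Take increasing lists $a_i,b_j$ as in Lemma 3, with $\alpha=1$ and $\beta=-1$. Write $g_l=g_{u_l}$. Let $S_0$ be a homothetic copy of $S$ containing all points $y$ for which both $g_1(y)$ and $g_2(y)$ are among the numbers $y_{ij}$. The problem is invariant under homotheties, so we may use $\delta S_0$ as the feasible region, where $\delta>0$ is small.

For $l\in\{1,2\}$ and $i\in\mathcal I_r$, place sites at
$$-(2l-1+\delta i)u_l,\qquad -(2l+\delta a_i)u_l,\qquad (2l+\delta b_i)u_l .$$
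Their distances from $\delta y$ are, respectively,
$$2l-1+\delta(i+g_l(y)),\qquad 2l+\delta(a_i+g_l(y)),\qquad 2l+\delta(b_i-g_l(y)),$$
up to an error $o(\delta)$ that is uniform for $y\in S_0$. Thus the sites form four groups of consecutive ranks, at distances close to $1,2,3,4$.

For each $l$ choose a pair $i\le j$ in $\mathcal I_r$. Put ones at the last $j-i$ ranks of group $2l-1$ and at the first $i+j-1$ ranks of group $2l$, and zeros at the other ranks of these groups. This block of ones contributes a constant plus
$$\delta\big[\Phi_{i+j-1}(g_l(y))+(j-i)g_l(y)\big]+o(\delta).$$
By Lemma 3, the bracket is largest exactly when $g_l(y)=y_{ij}$. Since $g_1$ and $g_2$ are independent, the sum of the two brackets has a single maximizer in $S_0$. Different choices of the two pairs give different maximizers, and Lemma 1(a) completes the proof. □

We turn to the boundary candidates. A point of the bisector of two weighted sites $P,Q$ is *regular* if $D_P$ and $D_Q$ are differentiable there and have different derivatives. The bisector is *curved* if its regular points cannot be covered by finitely many lines.

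**Theorem 4.** *If the norm has a curved bisector, then for $m\ge4$ and $n\ge6$,*
$$T(m,n)\ \ge\ \Big\lfloor \frac m2\Big\rfloor\Big\lfloor\frac{n-4}2\Big\rfloor^2,$$
*and the bound is witnessed by a convex polygon. If the two sites of that bisector have equal weights, the bound holds for $T_=$.*

**Proof.** Put $h=\lfloor m/2\rfloor$ and $r=\lfloor (n-4)/2\rfloor$, and scale the weights so that $w_P=1$. Since the bisector is curved, we can successively pick arbitrarily many regular points with no three collinear. By the Erdős–Szekeres theorem [3], if enough are picked then some $h$ of them, $z_1,\dots,z_h$, are in strictly convex position.

Let $g_l^P$ and $g_l^Q$ be the derivatives of $D_P$ and $D_Q$ at $z_l$. They are nonzero and different. The linear functionals whose maximum over $\{z_1,\dots,z_h\}$ is attained only at $z_l$ form a nonempty open set. So we can choose one of them, $\nu_l$, and a vector $d_l$ in its kernel with $g_l^P(d_l)\ne g_l^Q(d_l)$.

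Choose a vector $e$ on which none of the $g_l^P,g_l^Q$ vanishes. Choose $\xi_1,\dots,\xi_r,\eta_1,\dots,\eta_r$ so that, for each $l$, the $r^2$ numbers $\xi_ig_l^P(e)-\eta_jg_l^Q(e)$ are distinct. Use the sites $P-\delta\xi_ie$ with weight $w_P$ and the sites $Q-\delta\eta_je$ with weight $w_Q$. Their weighted distances from $z_l+\delta yd_l$ are
$$D_P(z_l)+\delta\big(g_l^P(d_l)y+\xi_ig_l^P(e)\big)+o(\delta),$$
$$D_P(z_l)+\delta\big(g_l^Q(d_l)y+\eta_jg_l^Q(e)\big)+o(\delta),$$
uniformly for bounded $y$. Lemma 3 applies for each $l$. Let $B$ exceed the absolute values of all the resulting points $y_{ij}$, and put
$$E_l=\{z_l+\delta yd_l\mid |y|\le B\}.$$
By Lemmas 3 and 1(a), for small $\delta$ each $E_l$ carries a separated family of $r^2$ functions $f_k+\lambda$, with $\lambda$ affine.

Let $S$ be the convex hull of $E_1,\dots,E_h$. It has at most $2h$ vertices. For small $\delta$, the segments $E_l$ are pairwise disjoint and $E_l$ is the set of maximizers of $\nu_l$ on $S$. Add a large multiple of $\nu_l$ to the functions of the $l$-th family. By Lemma 1(b), the resulting $hr^2$ functions are separated on $S$. Lemma 2, with $q=0$, gives the result. □

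It remains to decide which norms have a curved bisector with equal weights.

**Theorem 5.** *A norm has a curved bisector with equal weights if and only if it is neither polygonal nor elliptical.*

**Proof.** For an elliptical norm these bisectors are lines. For a polygonal norm, each regular point solves one of finitely many nontrivial linear equations. Conversely, suppose that the norm is not polygonal and that no bisector with equal weights is curved. We show that the norm is elliptical.

*Step 1: $U$ contains no segment.* Suppose that $v$ lies in the relative interior of a segment of $U$. The norm then coincides with $\phi=g_v$ near $v$. The unit ball has infinitely many extreme points, and they accumulate at some $u\in U$. By symmetry we may assume that $\phi(u)\le0$. For $y\in U$ near $u$, put
$$z(y)=-u+\rho(y)\,y,\qquad \rho(y)=\frac{1-\phi(u)}{1-\phi(y)} .$$
This point is near $0$, and so
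$$\|z(y)+v\|=1+\phi(z(y))=\rho(y)=\|z(y)+u\|.$$
Hence $z(y)$ lies on the bisector of $-u$ and $-v$. It is regular whenever $y$ is smooth, because $g_y(y)=1>\phi(y)$.

The formula for $z(y)$ defines an invertible projective map. Therefore finitely many lines cover the smooth points of an arc of $U$ around $u$, and by density they cover the whole arc. This is impossible, because a line contains at most two extreme points.

Thus the norm is strictly convex. Fix smooth points $u,v$ with $v\ne\pm u$, and put $a=g_u(v)$ and $b=g_v(u)$. Strict convexity gives $|a|,|b|<1$. The vector
$$d=\frac{(1-a)u+(1-b)v}{1-ab}$$
satisfies $g_u(d)=g_v(d)=1$.

*Step 2: $\|u+td\|=\|v+td\|$ for all small $|t|$.* The zeros of $F(x)=\|u+x\|-\|v+x\|$ form the bisector of $-u$ and $-v$. We first check that only countably many of them fail to be regular.

At a zero $x$, the vectors $u+x$ and $v+x$ are different and have the same norm. By strict convexity, the derivatives of the norm at these vectors differ whenever both exist. So at a non-regular zero, one of the vectors, say $u+x$, equals $sy$ with $s>0$ and $y\in U$ not smooth. Then $y+(v-u)/s$ also belongs to $U$. A line meets $U$ in at most two points, so $y$ determines $s$. There are only countably many such $y$, as required.

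Now $F(0)=0$, and the derivative $g_u-g_v$ of $F$ at $0$ has kernel $\mathbb Rd$. Hence $0$ is an isolated zero of $F$ on every other line through $0$. Since finitely many lines cover the regular zeros, there is an open disc about $0$ in which all regular zeros lie on $\mathbb Rd$.

Each of the two open half-discs cut off by $\mathbb Rd$ therefore contains only countably many zeros. Removing them leaves a connected dense subset, on which $F$ has constant sign. The derivative at $0$ shows that the two signs are opposite. By continuity, $F$ vanishes on the diameter.

*Step 3: $a=b$.* Divide the identity of Step 2 by $1+t$. This gives $\|u+s(d-u)\|=\|v+s(d-v)\|$ for small $|s|$. We have
$$d-u=\frac{1-b}{1-ab}(v-au),\qquad d-v=\frac{1-a}{1-ab}(u-bv).$$
After rescaling $s$, it follows that for small $|s|$,
$$\|u+s(v-au)\|=\Big\|v+s\,\frac{1-a}{1-b}\,(u-bv)\Big\|. \tag{1}$$
Apply (1) to the pair $u,-v$, for which $a,b$ become $-a,-b$, and replace $s$ by $-s$. By the symmetry of the norm,
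$$\|u+s(v-au)\|=\Big\|v+s\,\frac{1+a}{1+b}\,(u-bv)\Big\|. \tag{2}$$
Since $g_v(u-bv)=0$, the convex function $t\mapsto\|v+t(u-bv)\|$ has a minimum at $0$. By strict convexity this is its only minimum, so it is strictly increasing for $t\ge0$. Comparing (1) and (2) gives $(1-a)(1+b)=(1+a)(1-b)$, that is, $a=b$.

*Step 4: $U$ is an ellipse.* We now have $g_u(v)=g_v(u)$ for all smooth $u,v$, the case $v=\pm u$ being trivial. This symmetry is a classical test for inner products (see [1]), and the argument is short. Write $x=\xi_1(x)u_1+\xi_2(x)u_2$. For smooth $u$,
$$1=g_u(u)=\xi_1(u)g_{u_1}(u)+\xi_2(u)g_{u_2}(u).$$
The right side is a quadratic form in $u$. By density it equals $1$ on all of $U$, so it is the square of the norm. □

The set $C$ can be infinite in degenerate positions, even for the Euclidean norm. The next lemma allows us to ignore such positions in upper bounds.

**Lemma 4.** *Fix $S$ and $n$. If a dense set of choices of the sites and weights admits dominating sets with at most $N$ points, then every choice does.*

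**Proof.** Approximate the given choice by choices from the dense set. List their dominating sets as $N$-tuples in $S$, and pass to a convergent subsequence. For each $k$ the objective functions converge uniformly on $S$, so the limiting tuple contains a maximizer. □

**Proposition 2.** *For a tame norm, $T(m,n)=O(mn^2+n^4)$.*

**Proof.** We use two facts about o-minimal structures [2, Chapters 3 and 4]. The finite members of a definable family of sets have bounded cardinality. Also, for a definable map from a subset of $\mathbb R^j$ to $\mathbb R^j$, the values with infinite preimage form a null set.

The bisector of $P_p$ and $P_q$ is the set where $\|x-P_p\|/\|x-P_q\|$ equals $w_q/w_p$. Apply the second fact to one such ratio on an edge, and to two such ratios on the plane. For two different pairs of sites, the logarithms of the prescribed values are independent linear forms in the $\log w_i$. Hence, for almost all weights, each bisector meets each edge, and the bisector of each other pair, in a finite set.

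By the first fact, the sizes of these sets are bounded by a constant depending only on the norm. Thus $|C|=O(mn^2+n^4)$ for almost all weights. Proposition 1 and Lemma 4 finish the proof. □

## 4. Two particular cases: Polygonal and elliptical norms

When the bisectors are made of straight pieces, most points of $W$ can be discarded, even if $S$ is not convex.

**Proposition 3.** *For a polygonal norm, $T(m,n)\le m+O(n^4)$. For an elliptical norm, $T_=(m,n)\le m+O(n^4)$.*

**Proof.** In both cases there are $N=O(n^2)$ lines such that every $f_k$ is convex on every closed cell of their arrangement. In the elliptical case, take the bisectors. In the polygonal case, write the norm as a maximum of finitely many linear functionals $\phi_j$, and take all lines on which two non-identical functions $w_i\phi_j(x-P_i)$ agree.

Keep the vertices of $S$ and, on each closed edge of the arrangement, the first and last points that belong to $S$. These are at most $m+2N^2$ points.

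Let $x_0$ be the lexicographically largest maximizer of $f_k$. It cannot lie strictly between two points of $S$ in a common closed cell, since by convexity both would be maximizers. So if $x_0$ lies on an edge of the arrangement, it is the first or last point of $S$ there. If it lies in an open cell, it is a vertex of $S$. □

**Proof of Theorem 1.** Each vertex of a convex $m$-gon is the only maximizer of some linear function. Lemma 2, with one site and $k=0$, gives $T_=\ge m$. Together with Theorem 3, this yields $T_==\Omega(m+n^4)$ for every norm. Proposition 3 then proves (a) and the first half of (b).

An elliptical norm becomes Euclidean after a linear change of coordinates. A bisector with unequal weights is then a circle. All its points are regular, because the two gradients have different lengths. Thus it is curved, and Theorem 4 and Proposition 2 complete (b). Part (c) follows from Theorems 3–5 and Proposition 2. □

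For Theorem 2 we may assume that the norm is the Euclidean norm $|\cdot|$. We prove the upper bounds first.

**Proposition 4.** *For the Euclidean norm,*
$$T(m,n)\le m+mn^2+\frac{n^4}{4}\qquad\text{and}\qquad T(m,n)\le m+m\binom n2+O(n^4).$$

**Proof.** By Lemma 4, we may assume that the bisectors are pairwise distinct circles and that no site lies on the line through an edge. The three bisectors of a triple of sites have at most two intersection points in all. Hence
$$|W|\le 2m\binom n2,\qquad |I|\le 6\binom n4+2\binom n3\le\frac{n^4}4,$$
which gives the first bound.

For the second, cut each circle at its intersections with the other circles and at two further points. This produces $O(n^4)$ closed arcs. Let $C'$ consist of:

- the vertices of $S$;
- the first and last points of $S$ on each arc;
- each point that is the only common point of some edge and some circle.

This set has the required size and contains $V\cup I$. By Proposition 1, it suffices to consider a maximizer $x_0\in W\setminus C'$ of $f_k$, with $k\neq0$, and to find a maximizer in $C'$.

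The point $x_0$ lies inside an edge $E$ and inside an arc $A$, and $E$ meets the circle of $A$ at a second point $x_1$. Exactly one pair of sites is tied at $x_0$. The two ways of ordering this pair give convex functions $h_0,h_1$, one of which agrees with $f_k$ at each point near $x_0$. Both agree with $f_k$ on all of $A$. Both are differentiable at $x_0$ and strictly convex along $E$.

Since $x_0$ is a maximizer, the derivatives of $h_0$ and $h_1$ along $E$ at $x_0$ are neither both positive nor both negative. So some convex combination $h$ of them has derivative zero along $E$ at $x_0$. Then $h(x_1)>h(x_0)$. As $h=f_k$ on $A$ and $x_1\in S$, it follows that $x_1\notin A$.

The line through $E$ therefore meets $A$ only at $x_0$, where it crosses $A$. The first and last points of $S$ on $A$ lie on opposite sides of this line. By the gradient inequality, $h\ge h(x_0)$ on one side, so one of these two points is a maximizer. □

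For the matching lower bounds, we use the functions $\pi_l$ of Lemma 2 to confine the optimum to a small region.

**Proposition 5.** *For the Euclidean norm, $T(3,r+20)\ge6\binom r4$ for every $r\ge4$.*

**Proof.** Choose $0<\varphi_1<\dots<\varphi_r<\pi/2$ with distinct sums $\varphi_i+\varphi_j$, $i<j$. For numbers $b_i$ to be chosen and a small $\delta>0$, put
$$P_i=(\tan\varphi_i,0),\qquad w_i=(1+\delta b_i)\cos\varphi_i .$$
Let $z=(0,1)$, and let $S$ be a triangle with $z$ and $-z$ in its interior. Uniformly for bounded $y$,
$$D_i(z+\delta y)=1+\delta L_i(y)+o(\delta),\qquad L_i(y)=b_i+\tfrac12(-\sin2\varphi_i,\,1+\cos2\varphi_i)\cdot y .$$
The gradient of $L_i-L_j$ is a nonzero multiple of $(\cos(\varphi_i+\varphi_j),\sin(\varphi_i+\varphi_j))$. So no two of the lines $\{L_i=L_j\}$ are parallel.

Any two disjoint pairs of indices determine a crossing point of these lines. For generic $b_i$, these $3\binom r4$ points are distinct. Indeed, a coincidence would make three of the lines concurrent, with two of their index pairs disjoint. The three corresponding differences $b_i-b_j$ are independent linear forms, so this happens only on a hyperplane of values of $b$.

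Take the criterion $k_i=r-i$. The corresponding ordered sum of the $L_i$ is
$$\sum_{i<j}\min\{L_i,L_j\}=\frac{r-1}2\sum_iL_i-\frac12\sum_{i<j}|L_i-L_j|.$$
Each crossing point $y^*$ is the only maximizer of this function plus a suitable affine function. To see this, cancel the first sum, and cancel near $y^*$ each term of the second sum that does not vanish at $y^*$. All remaining terms are largest at $y^*$, and two of them have no other common maximizer.

Let $(-B,B)^2$ contain all the crossing points. By Lemma 1(a), for small $\delta$ there is a separated family of $3\binom r4$ functions $f_k+\lambda$ on the square $z+\delta[-2B,2B]^2\subset S$. Their maximizers lie in the smaller square $z+\delta[-B,B]^2$.

Fix $\delta$. Take four open discs that touch the smaller square from outside at the midpoints of its sides. If their radii $R_l$ are large, their centers $c_l$ lie outside $S$ and, by compactness, they cover the part of $S$ outside the larger square. The function
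$$\pi(x)=\sum_{l=1}^4\min\{|x-c_l|,R_l\}$$
is largest on $S$ exactly on the uncovered part, which lies between the two squares. By Lemma 1(b), adding a large multiple of $\pi$ gives a separated family on $S$, with all maximizers near $z$.

The functions $D_i$ are symmetric about the horizontal axis. So four more discs give a second family, with all maximizers near $-z$. Apply Lemma 2 with $q=8$. □

**Proposition 6.** *For the Euclidean norm, let $m\ge3$, $K\ge2$, $r\ge1$ and $n\ge Kr+2K(K-1)+4$. Then*
$$T(m,n)\ge(m-1)\binom K2r^2 .$$

**Proof.** For $p>0$, let $\Delta_p$ be the weighted distance to the site $(-p,0)$ with weight $p^{-1/2}$. Then
$$\Delta_p(x)^2-\Delta_{p'}(x)^2=\Big(\frac1p-\frac1{p'}\Big)\big(|x|^2-pp'\big). \tag{3}$$
Thus all bisectors of such sites are circles centered at the origin.

*The instance.* Take $m$ points on the open right half of the unit circle, and move them slightly inwards and outwards, alternately. We obtain a convex polygon $S$ in the open right half-plane. At least $m-1$ of its edges have one end inside the unit circle and the other outside. Select $m-1$ such edges.

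Choose distinct numbers $p_1,\dots,p_K$ with distinct products $p_\kappa p_{\kappa'}$, $\kappa<\kappa'$. Take them so close to $1$ that each circle $|x|^2=p_\kappa p_{\kappa'}$ separates the two ends of each selected edge. Replace $p_\kappa$ by a cluster of $r$ sites with parameters
$$p_\kappa e^{\delta\tau_{\kappa i}},\qquad i\in\mathcal I_r .$$
Here $|\tau_{\kappa i}|\le1$, and for each $\kappa<\kappa'$ the $r^2$ sums $\tau_{\kappa i}+\tau_{\kappa' j}$ are distinct.

Fix a selected edge $E$ and a pair $\kappa<\kappa'$, and put $R=\sqrt{p_\kappa p_{\kappa'}}$. Let $z$ be the point of $E$ with $|z|=R$. Parametrize $E$ as $z+td$, with $t>0$ towards its outer end. The function $\rho(t)=|z+td|$ is smooth and convex. So there is $c>0$ such that
$$\rho(t)-R\le-c|t|\quad\text{for }t\le0,\qquad \theta:=\rho'(0)\ge c .$$

*The local problem.* At $z$, for $\delta=0$, clusters $\kappa$ and $\kappa'$ are tied, and by (3) no other cluster is tied with them. Their weighted distances from $z+\delta yd$ have the form
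$$\Delta_{p_\kappa}(z)+\delta(\alpha y+a_i)+o(\delta),\qquad \Delta_{p_\kappa}(z)+\delta(\beta y+b_j)+o(\delta).$$
By (3), $(\alpha-\beta)y+a_i-b_j$ is a nonzero multiple of $2\theta y-R(\tau_{\kappa i}+\tau_{\kappa' j})$. Hence Lemma 3 applies, and its points $y_{ij}$ satisfy $|\theta y_{ij}|\le R$.

Fix $(i,j)$, and let $s$ be given by Lemma 3. Let $k$ have ones at the ranks of all clusters nearer to $z$ than these two and at the next $s$ ranks, with zeros elsewhere. The nearer clusters contribute a smooth function near $z$. So there is an affine $\lambda$, independent of $\delta$, for which
$$G_\delta(t)=(f_k+\lambda)(z+td)$$
has the following properties. First, $G_0(0)=0$. Second, as $\delta\to0$, the function $G_\delta(\delta y)/\delta$ converges, uniformly for bounded $y$, to a function whose only maximizer is $y_{ij}$. Since $G_\delta(t)$ is Lipschitz in $(t,\delta)$, there is also a constant $\Lambda$ with $|G_\delta(t)|\le\Lambda(|t|+\delta)$ on all of $E$.

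*Confinement along the edge.* Put $\varepsilon=c/\theta\le1$ and
$$\psi_\delta(t)=\min\{\rho(t)-R+\delta R,\,0\}+\varepsilon\min\{\rho(t)-R,\,\delta R\}-ct .$$
For $t\ge0$ we have $\psi_0(t)=-ct$, and for $t\le0$ we have $\psi_0(t)\le-(1+\varepsilon)c|t|+c|t|$. Thus
$$\psi_0(t)\le-\varepsilon c|t|,\qquad |\psi_\delta-\psi_0|\le2\delta R .$$
Moreover, uniformly for bounded $y$,
$$\psi_\delta(\delta y)/\delta\ \longrightarrow\ \min\{\theta y+R,0\}+\varepsilon\min\{0,R-\theta y\}.$$
This limit is non-positive and vanishes at $y_{ij}$.

Choose $M$ with $M\varepsilon c\ge\Lambda+1$, and put $\Lambda'=\Lambda+2MR$. The function $G_\delta+M\psi_\delta$ is at most $-|t|+\Lambda'\delta$ on $E$, and is at least $-\Lambda'\delta$ at $t=0$. So its maximizers satisfy $|t|\le2\Lambda'\delta$. By Lemma 1(a), applied in the variable $y=t/\delta$, they all have the form $t=\delta(y_{ij}+o(1))$.

*Counting.* Different pairs of clusters give different points $z$ inside $E$. Hence, for small $\delta$, each selected edge carries a separated family of $\binom K2r^2$ functions, with all maximizers in its relative interior.

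Up to an affine term, $\psi_\delta$ is a non-negative combination of the two functions $\min\{|x|,R(1\pm\delta)\}$. There are $K(K-1)$ such functions in all, and the origin is not in $S$. For each selected edge, add to its family a large multiple of a linear functional whose set of maximizers on $S$ is that edge. Lemma 1(b) gives a separated family of $(m-1)\binom K2r^2$ functions on $S$. Apply Lemma 2 with $q=K(K-1)$. □

**Proof of Theorem 2.** The upper bounds are in Proposition 4, and Proposition 5 gives the lower bound when $m/n^2\to0$. For the other case, use Proposition 6 with $K=\lceil n^{1/3}\rceil$ and the largest admissible $r$. Then $Kr=n-O(n^{2/3})$, and so
$$\binom K2r^2=\tfrac12\Big(1-\frac1K\Big)(Kr)^2=\big(\tfrac12-O(n^{-1/3})\big)n^2 .\qquad □$$

## 5. An example and final remarks

It is remarked in [5] that $V$ may be reduced to the extreme points of the convex hull of $S$. The following example shows that this reduction is not valid.

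**Example 1.** Take the Euclidean norm, the sites $(\pm8,0)$ with weight one, and the maxmin criterion $k=(1,0)$. Let $S$ be the hexagon with successive vertices
$$(0,-2),\ (8,9),\ (0,2),\ (-2,8),\ (-4,5),\ (-8,9).$$
The only bisector is the vertical axis. It cuts $S$ into two polygons with no new vertices, and on each of them $f_k$ is the distance to one site. The values at the six vertices are $\sqrt{68}$, $9$, $\sqrt{68}$, $10$, $\sqrt{41}$ and $9$. By convexity, $(-2,8)$ is the only optimal solution. It lies on no bisector and is interior to the convex hull of $S$.

Theorem 2 measures the possible gain over the set $C$ for the weighted Euclidean problem in general position. When $m=o(n^2)$, the worst-case size cannot be reduced by any constant factor greater than one. When $m/n^2\to\infty$, it can be reduced asymptotically by a factor of two, and by no more. Indeed, $|W|=2m\binom n2$ for sites as in (3) with generic parameters close to $1$, if $S$ is a regular $m$-gon centered at the origin with vertices just outside the unit circle.

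Our lower bounds also bound the running time of any algorithm that lists candidates for all criteria at once. They do not bound the time needed to solve the problem for one given criterion. We have not determined the Euclidean leading constant when $m$ is comparable to $n^2$, and we give no upper bound for norms that are not tame.

## References

[1] D. Amir, Characterizations of Inner Product Spaces, Birkhäuser, 1986.

[2] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[3] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Mathematica 2 (1935) 463–470.

[4] E. Erkut, S. Neuman, Analytical models for locating undesirable facilities, European Journal of Operational Research 40 (1989) 275–291.

[5] C. Guerrero García, J.J. Saameño Rodríguez, J. Muñoz Pérez, On the ordered anti-Weber problem for any norm in $\mathbb R^2$, Operations Research Letters 38 (2010) 104–108.

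[6] T. Jahn, M. Spirova, On bisectors in normed spaces, arXiv:1409.1833, 2014.

[7] A.J. Lozano, J.A. Mesa, F. Plastria, The ordered anti-median problem with distances derived from a strictly convex norm, Discrete Applied Mathematics 161 (2013) 642–649.

[8] L. MacArthur, A. Sheffer, Distinct distances under well-behaved norms, arXiv:2611.29686, 2026.

[9] H. Mann, Untersuchungen über Wabenzellen bei allgemeiner Minkowskischer Metrik, Monatshefte für Mathematik und Physik 42 (1935) 417–424.

[10] S. Nickel, J. Puerto, Location Theory: A Unified Approach, Springer, 2005.

[11] Y. Ohsawa, N. Ozaki, F. Plastria, K. Tamura, Quadratic ordered median location problems, Discussion Paper 1175, Department of Social Systems and Management, University of Tsukuba, 2007.

[12] J. Puerto, A.M. Rodríguez-Chía, On the exponential cardinality of FDS for the ordered $p$-median problem, Operations Research Letters 33 (2005) 641–651.

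[13] A.M. Rodríguez-Chía, S. Nickel, J. Puerto, F.R. Fernández, A flexible approach to location problems, Mathematical Methods of Operations Research 51 (2000) 69–89.

[14] J.J. Saameño Rodríguez, C. Guerrero García, J. Muñoz Pérez, E. Mérida Casermeiro, A general model for the undesirable single facility location problem, Operations Research Letters 34 (2006) 427–436.

[15] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, Journal of the American Mathematical Society 9 (1996) 1051–1094.
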